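\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,hyperref}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{Q}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\NN}{\mathsf{N}}
\newcommand{\WW}{\mathsf{W}}
\newcommand{\Ore}{\mathsf{S}}

\begin{document}

\title[Generic Goursat Bundles and the Problem of Monge]{Generic Goursat Bundles, Contact Sub-connections, and the Problem of Monge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Klotz conjectured that every control system with $m\geq2$ controls that is a Goursat bundle is dynamic feedback linearizable. We determine the signatures for which this holds, working locally and with regular compensators. A generic Goursat control system of signature $\langle\rho_1,\ldots,\rho_k\rangle$ is linearizable on a dense open set if $\rho_1>0$, and on no open set if $\rho_1=0$. All systems of a given signature are linearizable on a dense open set exactly when they have at most $m+1$ states. The same argument settles the problem of Monge for generic equations: a generic smooth system of $r\geq1$ first order equations with $m\geq1$ controls has an integral-free general solution, with a free choice of parameter, only when $m=r=1$. We also treat generic contact sub-connections for every Lie group. No bound is placed on the number or the order of the arbitrary functions.
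\end{abstract}

\maketitle
\tableofcontents

\section{Control Systems and Integral-Free Solutions}

\subsection{Introduction}
When can the trajectories of a control system be written in terms of arbitrary functions and finitely many of their derivatives? The question has two versions. In control theory the arbitrary functions depend on time, and a positive answer amounts to a dynamic feedback linearization. In the older version, the problem of Monge, they depend on an auxiliary parameter, and time is one more quantity to be expressed through them.

Goursat bundles connect the two versions. Such a bundle is locally diffeomorphic to a Brunovsk\'y normal form, so it solves the problem of Monge, but the parameter need not be time. Klotz \cite{Klotz} found examples that nevertheless become linearizable after prolongation. He conjectured that a dynamic feedback linearization always exists when there are at least two controls \cite[Conjecture 1]{Klotz}. He also asked which contact sub-connections $\dot\epsilon=p(t,z,\dot z,\ldots)$ are linearizable \cite[Question 1]{Klotz}.

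We determine the signatures for which the conjecture holds for all systems, and those for which it holds for generic systems. We also answer the generic case of the question, even with a free parameter. Both results come from one obstruction, which applies to parametrizations of every order at once.

Section 2 describes how an integral-free solution depends on its highest derivatives. Section 3 contains the main argument. Section 4 deduces the theorems and gives examples.

\subsection{Integral-Free Families}
All objects are smooth. A control system with $n$ states and $m$ controls is regarded as a distribution $\cV$ of rank $m+1$ on the manifold $M$ of time, states and controls. We use coordinates $(\tau,y^j_l)$ on $J^k(\R,\R^s)$ and write $D$ for the total derivative.

\begin{defn}
An \textbf{integral-free family} is a map $\Psi:U\to M$, where $U$ is open in some $J^{k'}(\R,\R^s)$ and $\Psi$ does not depend on the coordinates of order $k'$, such that $D\Psi\in\cV$ and $Dt\neq0$. Here $t$ stands for $t\circ\Psi$. The family is \textbf{time-preserving} if $t=\tau$.
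\end{defn}

Put $\partial=(Dt)^{-1}D$. The prolongation $\Psi^{(N)}=(\Psi,\partial\Psi,\ldots,\partial^N\Psi)$ takes values in the manifold $M^{(N)}$ of $N$-jets of trajectories, which has dimension $\dim M+mN$.

\begin{defn}
The \textbf{functional rank} of $\Psi$ is
\[
\limsup_{N\to\infty}\frac1N\max\operatorname{rank}d\Psi^{(N)}.
\]
The family is a \textbf{general solution} if the image of each $\Psi^{(N)}$ has nonempty interior in $M^{(N)}$. A system with a time-preserving general solution is \textbf{explicitly integrable}.
\end{defn}

The functional rank counts the arbitrary functions on which the trajectories really depend. By Sard's theorem, every prolongation of a general solution is a submersion on some open set. A general solution therefore has functional rank $m$.

We use \emph{dynamic feedback linearizable} (DFL) in the sense of \cite[Section 2]{CKV}. Transformations may depend on time, and the compensator is \emph{regular}: it has $m$ controls and every trajectory lifts to it. Flat systems are DFL, and DFL systems are explicitly integrable \cite[Section 2]{CKV}. \emph{Generic} means belonging to a residual set in the space of smooth functions on a fixed open domain.

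\subsection{The Main Results}
Let $\kappa=\langle\rho_1,\ldots,\rho_k\rangle$ be a signature. The space $J^\kappa$ has coordinates $x$ and $z^i_l$, where $1\leq i\leq m$ and $0\leq l\leq\sigma_i$. Exactly $\rho_j$ of the orders $\sigma_1\leq\cdots\leq\sigma_m$ equal $j$. A Goursat bundle of signature $\kappa$ is, on a dense open set, locally diffeomorphic to the contact distribution $\cC^\kappa$ of $J^\kappa$ \cite{Vassiliou}.

Suppose that $\cC^\kappa$ represents a control system with $m\geq2$. The control directions form an integrable subbundle of corank one. If this subbundle contained a field $X$ with $Xx\neq0$, it would also contain a nonzero combination $X'$ of the $\partial/\partial z^i_{\sigma_i}$, and then $[X,X']\notin\cC^\kappa$. It is therefore spanned by the $\partial/\partial z^i_{\sigma_i}$, so that
\begin{equation}\label{time}
t=T(x,\,z^i_l:l<\sigma_i).
\end{equation}
Conversely, any such function defines a control system with $n=\sum\sigma_i$ states, on the open set where $dT$ does not annihilate $\cC^\kappa$. We call these the \emph{Goursat control systems} of signature $\kappa$.

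\begin{thm}\label{goursat}
Let $\kappa$ be a signature with $m\geq2$.
\begin{enumerate}
\item If $\rho_1>0$, then for generic $T$ the Goursat control system is flat near every point of a dense open set.
\item If $\rho_1=0$, then for generic $T$ it is not explicitly integrable, and hence not DFL, on any open set.
\item Every Goursat control system of signature $\kappa$ is locally DFL on a dense open set if and only if $n\leq m+1$.
\end{enumerate}
\end{thm}

The difficult case is $\kappa=\langle0,m\rangle$. The example that prompted the conjecture has signature $\langle0,2\rangle$.

A \emph{contact sub-connection} on $J^\kappa\times G$ is the Brunovsk\'y system, with time $t=x$, together with the equation $\dot\epsilon=\sum_bp^bR_b(\epsilon)$. Here the $p^b$ are functions on $J^\kappa$ and the $R_b$ are a basis of right-invariant vector fields on the Lie group $G$.

\begin{thm}\label{monge}
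Let $m,r\geq1$.
\begin{enumerate}
\item For generic $p$, every integral-free family of the system
\[
\dot z^i=u^i\quad(1\leq i\leq m),\qquad\dot\epsilon^b=p^b(t,z,\epsilon,u)\quad(1\leq b\leq r)
\]
has functional rank at most $1$ if $r=1$, and functional rank $0$ if $r\geq2$. The system has a general solution if and only if $m=r=1$. The same holds for generic $p(t,z,u)$ and for generic $p(t,u)$.
\item Let $\dim G\geq1$. A generic contact sub-connection on $J^\kappa\times G$ has a general solution if and only if $\kappa=\langle1\rangle$ and $\dim G=1$.
\end{enumerate}
\end{thm}

The families in Theorem \ref{monge} need not preserve time. The theorem therefore also excludes orbital flatness.

\subsection{Earlier Work}
Monge proved that a first order equation in three variables has an integral-free general solution; see \cite{Nurowski} for a modern account. This is the case $m=r=1$. Darboux \cite{Darboux} solved equations in more variables whose coefficients are constant, which corresponds to $p=p(u)$. Theorem \ref{monge} shows that generic dependence on the single further variable $t$ already destroys his result. Goursat \cite{Goursat} gave sufficient conditions in more variables, and \cite{Zervos} surveys the classical literature. For one control, Hilbert \cite{Hilbert} found an equation with no such solution and Cartan \cite{Cartan} gave a complete criterion. Clelland and Hu \cite{CH} study Cartan's absolute equivalence for two controls.

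For several controls, the main known obstruction is the ruled manifold criterion of Sluis \cite{Sluis} and Rouchon \cite{Rouchon}, extended by Pomet \cite{Pomet}. Rouchon deduced from it that generic nonlinear systems are not DFL. The criterion does not decide the central cases here. When the parameter is free, the admissible velocities form a cone, and a cone is ruled. Systems of signature $\langle0,m\rangle$ are control affine and reduce to cones. For control affine systems with four states and two controls, Avanessoff and Pomet \cite{AP} exclude parametrizations of low order, and identify the lack of a bound on the order as the main difficulty.

Section 2.2 starts from Hilbert's argument on highest derivatives. Section 3 uses the idea that a structure present on a generic equation must deform with the equation, as in the study of curves on generic hypersurfaces \cite{Clemens}. We carry it out with K\"ahler differentials of differential fields \cite{Johnson}, algebraic microlocalization, and formal oscillatory solutions of the kind used by Lax \cite{Lax}.

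\section{Geometry of an Integral-Free Family}

\subsection{Transcendental Functions}
We first make the genericity condition explicit. Let $\Omega\subset\R^{d_0}$ be open, let $p:\Omega\to\R^r$, and write $p^b_\alpha=\partial^\alpha p^b$.

\begin{defn}
The function $p$ is \textbf{transcendental at} $a\in\Omega$ if the numbers $p^b_\alpha(a)$ are algebraically independent over $\mathbb Q$ after finitely many are discarded.
\end{defn}

Define the \emph{deficiency in order $N$} to be the number of pairs $(b,\alpha)$ with $|\alpha|\leq N$, minus the transcendence degree of the field generated by the corresponding $p^b_\alpha(a)$. Then $p$ is transcendental at $a$ exactly when its deficiencies are bounded.

\begin{lem}\label{trans}
\begin{enumerate}
\item A generic $p$ is transcendental at every point.
\item If $p$ is transcendental at $a$, it is not affine on any open segment through $a$.
\item Let $T(\xi,\zeta)$ be transcendental at a point where $T_\zeta\neq0$, with $T$ and $\zeta$ scalar. Then the solution $\zeta=p(\xi,t)$ of $t=T(\xi,\zeta)$ is transcendental at the corresponding point.
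\end{enumerate}
\end{lem}
\begin{proof}
(1) Consider the algebraic sets of codimension greater than $d_0$, defined over $\mathbb Q$, in the spaces of derivatives of order at most $N$. There are countably many, and each is a finite union of submanifolds. By Thom's transversality theorem, the derivatives of a generic $p$ avoid all of them. Its deficiencies are then at most $d_0$.

(2) If $p$ is affine in the direction $\xi\neq0$, then $\partial_\xi^Np^1(a)=0$ for all $N\geq2$. In each such order, one derivative lies in the field generated by $\xi$ and the other derivatives of that order. The deficiency in order $N$ is thus at least $N-1-d_0$.

(3) The derivatives of $T$ and of $p$ of orders $1,\ldots,N$ are equal in number and generate the same field.
\end{proof}

\subsection{The Highest Derivatives}
Throughout, \emph{shrinking} $U$ means replacing it by a nonempty open subset. On $J^k(\R,\R^s)$ let
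\[
\sD=\partial_\tau+\sum_{j}\sum_{l<k}y^j_{l+1}\frac{\partial}{\partial y^j_l}
\]
be the truncated total derivative. Let $F_i$ be the integrable distribution spanned by the $\partial/\partial y^j_l$ with $l\geq k-i$. The contact distribution is $\cC=\{\sD\}+F_0$.

\begin{lem}\label{top}
Let $U\subset J^{k'}(\R,\R^s)$ be open, and let $q:U\to\R^d$ be independent of the coordinates of order $k'$. Suppose that its first component $x$ satisfies $Dx\neq0$, and put $\ell=Dq/Dx$. Assume that $\ell$ lies in a set $\Gamma(\tau,q)\subset\R^d$ and that, at a dense set of points of $U$, this set contains no open segment through $\ell$.

After shrinking $U$ and renumbering the $y^j$, either $q$ depends only on $\tau$, or the following holds. For some $k$, both $q$ and $\ell$ are functions on an open subset of $J^k(\R,\R^s)$, we have $\partial x/\partial y^1_k\neq0$, and
\begin{equation}\label{rankone}
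Xq=(Xx)\,\ell\qquad\text{for all }X\in\cC.
\end{equation}
\end{lem}
\begin{proof}
Shrink $U$ to a box, and suppose that $q$ does not depend on $\tau$ alone. Let $k$ be the highest order that occurs in $q$. After shrinking again, we may assume $\partial q/\partial y^1_k\neq0$. We have
\[
Dq=\sD q+\sum_jy^j_{k+1}\frac{\partial q}{\partial y^j_k}.
\]
As the $y^j_{k+1}$ vary, $\tau$ and $q$ stay fixed, while $\ell$ runs through a relatively open subset of the affine space of vectors in $dq(\cC)$ with first component $1$. By hypothesis this space is a single point on a dense set. By continuity, $dq(\cC)$ is everywhere the line spanned by $\ell$. All the assertions follow.
\end{proof}

In the second case we regard $U$ as an open subset of $J^k(\R,\R^s)$ and define
\begin{gather*}
Y=\Big(\frac{\partial x}{\partial y^1_k}\Big)^{-1}\frac{\partial}{\partial y^1_k},\qquad Z_0=\sD-(\sD x)Y,\\
\cZ_0=F_0\cap\ker dx,\qquad\cZ=\cC\cap\ker dx=\{Z_0\}+\cZ_0.
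\end{gather*}
Thus $Yx=1$ and $Z_0\tau=1$. By \eqref{rankone}, the components of $q$ are first integrals of $\cZ$.

\begin{lem}\label{flag}
Let $\psi$ be any vector of first integrals of $\cZ$. Put $L=Y\psi$, and let $O_i$ be the span of $L,Z_0L,\ldots,Z_0^iL$.
\begin{enumerate}
\item $X\psi=(Xx)L$ for $X\in\cC$, and $EL=0$ for $E\in\cZ_0$.
\item $d\psi(F_i)=O_i$ for all $i$, as modules over the smooth functions. The image of $d\psi$ is $O_i$ for all $i\geq k$.
\end{enumerate}
\end{lem}
\begin{proof}
For $X\in\cC$ we have $X-(Xx)Y\in\cZ$, which gives the first formula. For $E\in\cZ_0$, the field $[E,Y]$ lies in $F_0$ and annihilates $x$. Hence $EL=[E,Y]\psi=0$.

Part (2) follows by induction from $F_{i+1}=F_i+[Z_0,F_i]$ and $[Z_0,X]\psi=Z_0(X\psi)$. For the last assertion, note that $TU=F_k+\{Z_0\}$.
\end{proof}

This already gives a version of Hilbert's theorem for any number of arbitrary functions.

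\begin{cor}\label{hilbert}
Under the hypotheses of Lemma \ref{top}, let $\beta$ be a 1-form on $\R^d$ with $\beta_q(\ell)=0$ on $U$. Then $q^*\beta=0$.
\end{cor}
\begin{proof}
By continuity it suffices to prove this after shrinking an arbitrary open subset of $U$. The claim is clear if $q$ depends only on $\tau$. Otherwise $Z_0q=0$ gives $\beta_q(Z_0^i\ell)=0$ for all $i$, and these vectors span the image of $dq$ by Lemma \ref{flag}.
\end{proof}

\section{Oscillatory Deformations of the Equation}

\subsection{Two Model Systems}
Let $G$ be a local Lie group of dimension $r$, with right-invariant coframe $\vartheta^b$ dual to the $R_b$. We place $G$ in a Euclidean space so that the $\vartheta^b$ are restrictions of forms whose coefficients are rational functions. For $G=\R^r$, and in particular for $r=1$, take $\vartheta^b=d\epsilon^b$. In general, use Ado's theorem and take linear combinations of the entries of $d\epsilon\,\epsilon^{-1}$.

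Let $\mu\geq1$ and $q=(x,z^1,\ldots,z^\mu,\epsilon)$. Fix a sublist $q'$ of $q$ that contains $x$; it may contain components of $\epsilon$ only if $G=\R^r$. We consider
\begin{equation}\label{model}
dz^i=u^i\,dx\quad(1\leq i\leq\mu),\qquad\vartheta^b=p^b\,dx\quad(1\leq b\leq r)
\end{equation}
in two cases.

\textbf{Case I.} Here $p=p(q',u)$. This is a control system with time $x$ and controls $u$, and we allow all integral-free families.

\textbf{Case II.} Here $G=\R$ and $p=p(q',\varphi,u)$, where $\varphi=t-c\epsilon$, $c\in\{0,1\}$, and $p_\varphi\neq0$. This is a control system with time $t$, states $(q,u)$ and controls $(\dot x,\dot u)$, with $\dot x\neq0$. We allow time-preserving families. Since $(q,u,p)$ are local coordinates on the space of $(t,q,u)$, the system is a Goursat bundle of signature $\langle0,\mu+1\rangle$.

For a family $\Psi:U\to M$, let $\Phi:U\to\Omega$ be the list of arguments of $p$.

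\begin{prop}\label{main}
In either case, suppose that $p$ is transcendental at $\Phi(a)$ for a dense set of points $a\in U$. Then, for all $N$,
\[
\operatorname{rank}d\Psi^{(N)}\leq N+\dim U+2.
\]
If $r\geq2$, then $\operatorname{rank}d\Psi^{(N)}\leq1$.
\end{prop}

The proof occupies the rest of this section. The set where a rank bound fails is open, so we are free to shrink $U$. By Lemma \ref{trans}(2), Lemma \ref{top} applies to $q$, with $\ell=(1,u,\sum p^bR_b)$.

If $q$ depends only on $\tau$, then so does $\Psi^{(N)}$. If $Z_0u\equiv0$ in Case I, then $Z_0\ell=0$, so $dq$ has rank one by Lemma \ref{flag}, and $q$ and $\Psi^{(N)}$ are locally functions of $x$. In both situations we are done. In Case I we may therefore assume, after renumbering, that $Z_0u^1\neq0$, and we put $\varphi=u^1$. In both cases put $Z=Z_0/(Z_0\varphi)$. Then
\[
Z\varphi=1,\qquad E\varphi=0\quad\text{for }E\in\cZ_0.
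\]

Shrink $U$ so that the involutive closure $\bar\cZ$ of $\cZ$ has constant rank and has a complete set of independent first integrals $I=(I_1,\ldots,I_h)$. Put
\[
\psi=(q,I),\qquad L=Y\psi=(\ell,YI).
\]
Then $\psi$ is a function of $I$, and $d\psi$ has rank $h$. The spaces $O_i$ may be computed with $Z$ in place of $Z_0$. We will prove:
\begin{equation}\label{goal}
r=1,\quad\text{and}\quad XL=0\ \text{ for every }X\in\bar\cZ\text{ with }X\varphi=0.
\end{equation}

This implies the proposition. Indeed, $dI$ and $d\varphi$ are independent, so \eqref{goal} says that locally $L=\Lambda(I,\varphi)$. Hence
\[
D\psi=\Lambda(I,\varphi)\,Dx,
\]
which is a system with a single control. In Case I, $\Psi^{(N)}$ is then a function of $I,\varphi,\partial\varphi,\ldots,\partial^N\varphi$. In Case II it is a function of $I,t,Dx,\ldots,D^{N+1}x$. Its rank is at most $h+N+2$.

\subsection{The Linearized Equations}
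Fix $a\in U$ such that $p$ is transcendental at $\Phi(a)$. Let $K$ be the fraction field of the ring of formal power series at $a$. We replace functions and vector fields by their Taylor series, and take spans over $K$. Such points $a$ are dense, so it is enough to prove \eqref{goal} in $K$. The spaces $O_i$ increase strictly until they stabilize, so $\dim O_i=\min(i+1,h)$.

Let $K_0\subset K$ be the field generated over $\mathbb Q$ by the coordinates of $J^k$ and the finitely many constants in the $\vartheta^b$. Let
\[
\delta:K\to\MM=\Omega_{K/K_0}
\]
be the universal derivation into the module of K\"ahler differentials. A coordinate derivation $X$ preserves $K_0$, and so it acts on $\MM$ by
\[
X(f\,\delta g)=(Xf)\,\delta g+f\,\delta(Xg).
\]
This makes $\MM$ a left module over the ring $\DD$ of differential operators with coefficients in $K$. The map $\delta$ commutes with every vector field whose coefficients lie in $K_0$, in particular with $\sD$.

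One may think of $\delta$ as a simultaneous variation of the equation and of the family. The variation of the equation is recorded by
\[
\eta^b_\alpha=\delta(p^b_\alpha\circ\Phi)-\sum_j(p^b_{\alpha+j}\circ\Phi)\,\delta\Phi^j,
\]
where $\alpha+j$ is $\alpha$ with its $j$th entry raised by one. The chain rule gives, first for coordinate fields and then for every vector field $X$,
\begin{equation}\label{eta}
X\eta^b_\alpha=\sum_j(X\Phi^j)\,\eta^b_{\alpha+j}.
\end{equation}
The span $\NN$ of the $\eta^b_\alpha$ is therefore a $\DD$-submodule of $\MM$. The next lemma says that a generic equation can be varied freely.

\begin{lem}\label{free}
The $\eta^b_\alpha$ are linearly independent over $K$.
\end{lem}
\begin{proof}
After finitely many are discarded, the series $p^b_\alpha\circ\Phi$ are algebraically independent over $\mathbb Q$, because their constant terms are. Their differentials in $\Omega_{K/\mathbb Q}$ are then linearly independent. Now $\MM$ is the quotient of $\Omega_{K/\mathbb Q}$ by a finite-dimensional subspace, and $\eta^b_\alpha$ agrees with $\delta(p^b_\alpha\circ\Phi)$ modulo the finitely many $\delta\Phi^j$. The space of linear relations among the $\eta^b_\alpha$ is thus finite-dimensional.

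Suppose that there is a nonzero relation whose highest terms have $|\alpha|=N$. View these terms as a vector of homogeneous polynomials in variables $\xi_j$. By \eqref{eta}, applying $Y$ gives a relation whose highest terms are this vector multiplied by $\sum_j(Y\Phi^j)\xi_j$. This linear form is nonzero because $Yx=1$. We obtain relations of every order greater than $N$, a contradiction.
\end{proof}

Put $w=\delta\psi$, and write a superscript $0$ for the first component of a vector, so that $w^0=\delta x$. Apply $\delta$ to $X\psi=(Xx)L$ for $X=\sD$ and $X=\partial/\partial y^j_k$. By linearity in $X$, we get $Xw=(Xw^0)L+(Xx)\delta L$ for all $X\in\cC$. Hence
\begin{equation}\label{lin1}
Xw=(Xw^0)L\quad(X\in\cZ),\qquad\delta L=Yw-(Yw^0)L.
\end{equation}

Next introduce the Poincar\'e--Cartan covectors
\[
\omega^b=\vartheta^b-p^b\,dx-\sum_ip^b_{u^i}(dz^i-u^i\,dx).
\]
Let $\gamma^b$ be the differential of $p^b-\vartheta^b_q(\ell)$ with respect to $q$, with $t$, $u$ and $\ell$ held fixed. Both covectors act on vectors such as $L$ and $w$ through their $q$-components, and $\omega^b(L)=0$. Differentiating the identity $\vartheta^b_q(\ell)=p^b$ along any vector field $X$ gives
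\begin{equation}\label{chain}
\omega^b(XL)=\gamma^b(X\psi)+p^b_\varphi\,X\tau,
\end{equation}
where the last term is present only in Case II. Applying $\delta$ to the same identity gives $\omega^b(\delta L)=\gamma^b(w)+\eta^b_0$. Put $\sE^b=\gamma^b+Y\omega^b$, with $Y$ acting on coefficients. By \eqref{lin1},
\begin{equation}\label{lin2}
Y\big(\omega^b(w)\big)-\sE^b(w)=\eta^b_0.
\end{equation}
The $dz^i$-component of $\sE^b$ is $p^b_{z^i}-Yp^b_{u^i}$. This is the Euler operator of $p^b$, with $Y$ in place of the total derivative.

\begin{lem}\label{euler}
If $\omega^b$ annihilates $O_i$, then so does $\sE^b$.
\end{lem}
\begin{proof}
Every vector in $O_i$ is $X\psi$ for some $X\in F_i$. Since $X\tau=0$, equation \eqref{chain} gives
\[
Y\big(\omega^b(X\psi)\big)-\sE^b(X\psi)=\omega^b([Y,X]\psi).
\]
The right side vanishes because $[Y,X]\in F_i$.
\end{proof}

\subsection{Oscillatory Solutions}
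We now vary the equation by a rapidly oscillating function and compute the response of the family. Let $\lambda$ and $\nu$ be indeterminates, and put
\[
\chi=\varphi+\nu x,\qquad\WW=K(\nu)((\lambda^{-1}))\,e^{\lambda\chi}.
\]
This is a $\DD$-module, with $X(fe^{\lambda\chi})=(Xf+\lambda(X\chi)f)e^{\lambda\chi}$. Let $\Ore\subset\DD$ be the multiplicative set of operators whose principal symbol is nonzero at $d\chi$. It contains $Y$ and $Z$. Each element of $\Ore$ acts bijectively on $\WW$, since one can solve for the coefficients in descending powers of $\lambda$.

We use the following standard facts \cite[Appendix D]{HTT}. Over a filtered ring whose graded ring is commutative and Noetherian, the characteristic variety of a finitely generated module does not depend on the choice of good filtration. Moreover, it contains the characteristic variety of every submodule.

\begin{lem}\label{ore}
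For $Q\in\Ore$ and $C\in\DD$ there is $Q'\in\Ore$ with $Q'C\in\DD Q$.
\end{lem}
\begin{proof}
Let $J$ be the left ideal that annihilates the class of $C$ in $\DD/\DD Q$. Then $\DD/J$ is a submodule of $\DD/\DD Q$. By the facts just quoted, some power of the principal symbol of $Q$ lies in $\operatorname{gr}J$. This power is the principal symbol of some $Q'\in J$.
\end{proof}

Thus $\Ore$ is a left Ore set. We can form the ring $\Ore^{-1}\DD$, to which order and principal symbol extend multiplicatively, and the modules $\Ore^{-1}\NN\subset\Ore^{-1}\MM$. The ring $\Ore^{-1}\DD$ acts on $\WW$.

The function $\chi$ is linear in the arguments of $p$. For any vector $g=(g^b)$ of real polynomials in $u$, Lemma \ref{free} and \eqref{eta} show that
\[
\pi_g(\eta^b_\alpha)=\partial^\alpha(g^be^{\lambda\chi})\circ\Phi
\]
defines a $\DD$-linear map $\NN\to\WW$. It extends to $\pi_g:\Ore^{-1}\NN\to\WW$.

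In $\Ore^{-1}\DD$ define the scalar operators
\[
A^b=\omega^b\circ Z^{-1}\circ L,\qquad B^b=\sE^b\circ Z^{-1}\circ L,\qquad P^b=YA^b-B^b.
\]
Their orders can be read from the expansion
\begin{equation}\label{expand}
Z^{-1}\circ f=\sum_{i=0}^{N-1}(-1)^i(Z^if)Z^{-1-i}+(-1)^NZ^{-1}\circ(Z^Nf)Z^{-N}.
\end{equation}
Put $v=Zw^0$. In $\Ore^{-1}\MM$, equations \eqref{lin1} and \eqref{lin2} give
\begin{equation}\label{scalar}
w=Z^{-1}(Lv),\qquad P^bv=\eta^b_0.
\end{equation}

\begin{lem}\label{invert}
There is a least integer $e$ with $\omega^1(Z^eL)\neq0$. The operator $P^1$ is invertible in $\Ore^{-1}\DD$, and $r=1$.
\end{lem}
\begin{proof}
Suppose that $\omega^1$ annihilates every $O_i$. By Lemma \ref{euler} and \eqref{expand}, the operators $A^1$ and $B^1$ have arbitrarily negative order, so they vanish. Then $\eta^1_0=0$ in $\Ore^{-1}\NN$. This is impossible, since $\pi_g(\eta^1_0)=e^{\lambda\chi}$ when $g^1=1$.

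So $e$ exists. The operator $A^1$ has order $-1-e$, and $B^1$ has order at most $-1-e$ by Lemma \ref{euler}. Hence $P^1$ has the same principal symbol as $(-1)^e\omega^1(Z^eL)\,YZ^{-1-e}$. Writing $P^1=Q^{-1}C$ with $Q\in\Ore$ and $C\in\DD$, we see that $C\in\Ore$. Thus $P^1$ is invertible.

If $r\geq2$, then \eqref{scalar} gives $\eta^2_0=P^2(P^1)^{-1}\eta^1_0$. Applying $\pi_g$ with $g^1=0$ and $g^2=1$ gives a contradiction.
\end{proof}

We now drop the index $b$. By \eqref{scalar} and \eqref{lin1}, the element $v$ and the components of $w$ and $\delta L$ lie in $\Ore^{-1}\NN$, so $\pi_g$ can be applied to them.

The next step is to let $\nu\to\infty$. Let $\WW_-\subset\WW$ consist of the series all of whose coefficients are rational functions of $\nu$ that vanish at infinity. Write $\equiv$ for congruence modulo $\WW_-$. Two congruent series whose coefficients do not involve $\nu$ are equal.

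The fields in $\cZ$ preserve $\WW_-$. So does the division ring $K((Z^{-1}))$ of formal pseudodifferential operators in $Z$, which acts on $\WW$ by
\begin{equation}\label{binomial}
Z^i(fe^{\lambda\chi})=e^{\lambda\chi}\sum_{l\geq0}\binom{i}{l}\lambda^{i-l}Z^lf,\qquad i\in\mathbb Z.
\end{equation}
By \eqref{expand}, we may regard $A$ and $B$ as elements of this ring. Define a vector of such operators by
\[
H=Z^{-1}\circ L\circ A^{-1}=\sum_{i\geq0}H_iZ^{e-i}.
\]
Again by \eqref{expand}, $H_i$ is a nonzero multiple of $Z^iL$ modulo $O_{i-1}$.

\begin{lem}\label{limit}
Put $W_g=H(ge^{\lambda\chi})$. Then
\[
\pi_g(w)\equiv0,\qquad\pi_g(\delta L)\equiv W_g-W_g^0L,
\]
and $EW_g=(EW_g^0)L$ for every $E\in\cZ_0$.
\end{lem}
\begin{proof}
Let $f=A\,\pi_g(v)$. Then $\pi_g(w)=Hf$ and $(Y-BA^{-1})f=ge^{\lambda\chi}$. On $\WW$ we have
\[
Y-BA^{-1}=\lambda(\nu+Y\varphi)+C,
\]
where $C$ raises neither the degree in $\lambda$ nor the degree in $\nu$. Inverting this operator by a geometric series gives $f\equiv0$ and $\lambda\nu f\equiv ge^{\lambda\chi}$. Therefore $\pi_g(w)\equiv0$ and
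\[
Y\pi_g(w)\equiv\lambda\nu\,\pi_g(w)\equiv W_g.
\]
The remaining assertions follow by applying $\pi_g$ to \eqref{lin1}, and multiplying the equation for $X=E$ by $\lambda\nu$.
\end{proof}

\subsection{Reduction to a Single Control}
We first determine the integer $e$.

\begin{lem}\label{index}
We have $e=2$ in Case I and $e=1$ in Case II.
\end{lem}
\begin{proof}
By \eqref{chain}, $\omega(ZL)=p_\varphi\neq0$ in Case II, and $\omega(ZL)=0$ in Case I. In Case I, suppose that
\begin{equation}\label{hessian}
\omega(Z^2L)=\sum_{i,j}p_{u^iu^j}\,Zu^i\,Zu^j=0.
\end{equation}
The fields $Z,Y$ span the same plane as $\sD,\partial/\partial y^1_k$, which commute with $\delta$. Hence there are $\alpha_1,\alpha_2\in\MM$ with
\[
\delta(Zf)=Z\delta f+(Zf)\alpha_1+(Yf)\alpha_2\qquad\text{for all }f\in K.
\]
Taking $f=x$ and $f=u^1$ gives $\alpha_2=-Zw^0$ and $\alpha_1=-Z\delta u^1-(Yu^1)\alpha_2$.

Apply $\delta$ to \eqref{hessian}. It follows that $\sum Zu^iZu^j\,\eta_{u^iu^j}$ is a $K$-linear combination of the components of $w$, $Zw$, $\delta u$ and $Z\delta u$. The $\delta u^i$ are components of $\delta L$. By Lemma \ref{limit}, there is thus an operator $Q_0\in K((Z^{-1}))$, independent of $g$, such that
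\[
\sum_{i,j}Zu^i\,Zu^j\,\frac{\partial^2(ge^{\lambda\chi})}{\partial u^i\partial u^j}=Q_0(ge^{\lambda\chi}).
\]
For $g=1$ the left side is $\lambda^2e^{\lambda\chi}$, so $Q_0=Z^2$. For $g=u^i$ the left side is $(\lambda^2u^i+2\lambda Zu^i)e^{\lambda\chi}$, so $Z^2u^i=0$. Together with \eqref{hessian}, this gives $Z^2\ell=0$. Then $\omega(Z^iL)=0$ for all $i$, contrary to Lemma \ref{invert}.
\end{proof}

We can now prove \eqref{goal}. Since $O_e\neq O_{e-1}$, we have $h\geq e+1$.

\textbf{Step 1: the case $h=e+1$.} Let $X\in\bar\cZ$ with $X\varphi=0$. Then $XL=[X,Y]\psi$ lies in the image of $d\psi$, which is $O_e$. In Case II we also have $X\tau=0$. So in both cases \eqref{chain} gives $\omega(XL)=0$, and $XL\in O_{e-1}$.

The first component of $XL$ is zero, while that of $L$ is $1$. In Case II this gives $XL=0$. In Case I it shows that $XL$ is a multiple of $ZL$. The $z^1$-components of these two vectors are $X\varphi=0$ and $Z\varphi=1$, so again $XL=0$.

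In the remaining steps assume $h\geq e+2$. Then $H_{e+1}$ is not a multiple of $L$. Put
\[
K_1=\{f\in K:\ EZ^jf=0\text{ for all }j\geq0\text{ and }E\in\cZ_0\}.
\]
This is a subfield of $K$ that is stable under $Z$ and contains $\varphi$ and the components of $\psi$.

\textbf{Step 2: each $u^i$ lies in $K_1$.} A field $E\in\cZ_0$ acts on $\WW$ coefficient by coefficient, because $E\chi=0$. By Lemma \ref{limit}, it sends each coefficient of $W_g$ to a multiple of $L$. Taking $g=1$ shows that every $EH_i$ is a multiple of $L$.

For general $g$ and $j\geq0$, formula \eqref{binomial} shows that the coefficient of $\lambda^{-1-j}$ in $W_g$ is
\[
(-1)^jH_{e+1}\,Z^jg+\sum_{l<j}\binom{l-j-1}{l}H_{e+1+j-l}\,Z^lg.
\]
The nonnegative powers of $Z$ in $H$ contribute nothing to it. Suppose inductively that $EZ^lg=0$ for $l<j$. Applying $E$, we find that $(EZ^jg)H_{e+1}$ is a multiple of $L$. Hence $EZ^jg=0$. Taking $g=u^i$ proves the claim.

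\textbf{Step 3: each component of $L$ lies in $K_1$.} By Step 2 and the chain rule, the components of $\ell$ and $\omega$ lie in $K_1$. So do the coefficients of $A=\omega\circ Z^{-1}\circ\ell$. Therefore
\[
V=A^{-1}e^{\lambda\chi}=e^{\lambda\chi}\sum_{i\geq0}V_i\lambda^{e+1-i},\qquad V_i\in K_1,\quad V_0\neq0.
\]
We have $W_1=Z^{-1}(LV)$. Its first component $Z^{-1}V$ is annihilated by every $E\in\cZ_0$, so $EW_1=0$ by Lemma \ref{limit}. By \eqref{expand}, the coefficient of $\lambda^{e-j}$ in $W_1$ has the form
\[
(-1)^jV_0\,Z^jL+\sum_{l<j}c_{jl}\,Z^lL,\qquad c_{jl}\in K_1.
\]
Induction on $j$ gives $EZ^jL=0$.

\textbf{Step 4: conclusion.} Let $\mathfrak k$ be the space of vector fields over $K$ that annihilate $\varphi$ and all the $Z^jL$. It is closed under brackets and under bracketing with $Z$, and it contains $\cZ_0$ by Step 3. Hence $\mathfrak k+KZ$ is closed under brackets and contains $\cZ$, so it contains $\bar\cZ$. Since $Z\varphi=1$, a field in $\bar\cZ$ that annihilates $\varphi$ lies in $\mathfrak k$, and so annihilates $L$.

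This proves \eqref{goal} and Proposition \ref{main}. \qed

\section{Consequences for Linearization and Explicit Integrability}

\subsection{Generic Equations and Contact Sub-connections}
To exclude general solutions, transcendence on a dense set is enough.

\begin{cor}\label{dense}
Suppose that $p$ is transcendental on a dense subset of $\Omega$. In Case I, the system \eqref{model} has no general solution unless $\mu=r=1$. In Case II, it is not explicitly integrable.
\end{cor}
\begin{proof}
Let $\Psi$ be a general solution, time-preserving in Case II. For each $N$, restrict $U$ to the projection of an open set on which $\Psi^{(N)}$ is a submersion. There $\Phi$ is a submersion, so Proposition \ref{main} applies. If $m$ is the number of controls, we obtain $mN\leq N+\dim U+2$ for all $N$, and $mN\leq1$ when $r\geq2$. Thus $m=r=1$. In Case I we have $m=\mu$, and in Case II we have $m=\mu+1\geq2$.
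\end{proof}

\begin{proof}[Proof of Theorem \ref{monge}]
By Lemma \ref{trans}(1), we may assume that $p$ is transcendental everywhere. The rank bounds in (1) are Proposition \ref{main} in Case I, with $G=\R^r$ and the three choices of $q'$. They exclude a general solution unless $m=r=1$. When $m=r=1$ we have $p_{uu}\neq0$ on a dense open set, and Monge's theorem provides a general solution \cite{Nurowski}.

For (2), suppose first that $\kappa=\langle m\rangle$. This is Case I with $q'=(x,z)$, so Corollary \ref{dense} and Monge's theorem apply.

Otherwise some $\sigma_i\geq2$. Let $q$ consist of time and the states, in local coordinates. For fixed $q$, the possible values of $Dq/Dt$ form an affine copy of the graph of $p$ over the controls, which contains no segment. Corollary \ref{hilbert}, applied to $\beta=dz^i_0-z^i_1\,dt$, shows that no integral-free family is a submersion at any point.
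\end{proof}

The bound for $r=1$ in Theorem \ref{monge}(1) is attained. One prescribes $z^2,\ldots,z^m$ as fixed functions of $t$ and applies Monge's theorem to the remaining equation.

\subsection{Goursat Control Systems}
\begin{proof}[Proof of Theorem \ref{goursat}]
(1) Here $\sigma_1=1$. For generic $T$ we have $\partial T/\partial z^1_0\neq0$ on a dense open set. There \eqref{time} can be solved for $z^1_0$. Along trajectories we have $\dot x\neq0$ and $z^i_{l+1}=\dot z^i_l/\dot x$. Every coordinate is therefore a function of $t$ and the time derivatives of $x,z^2_0,\ldots,z^m_0$. These $m$ functions can be chosen freely, so they are flat outputs.

(2) Let $T$ be transcendental everywhere, and suppose that $\Psi$ is a time-preserving general solution. Fix $N>\dim U+2$, and restrict $U$ to the projection of an open set on which $\Psi^{(N)}$ is a submersion. The derivative $\partial T/\partial z^m_{\sigma_m-1}$ is nonzero on a dense open set. After shrinking $U$, we can therefore solve \eqref{time} as $z^m_{\sigma_m-1}=p$. Then $p_t\neq0$, and $p$ is transcendental everywhere by Lemma \ref{trans}(3).

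If $\kappa=\langle0,m\rangle$, we are in Case II with $c=0$, $\epsilon=z^m_0$ and $u^i=z^i_1$ for $i<m$. Proposition \ref{main} gives $mN\leq N+\dim U+2$, a contradiction.

Otherwise $\sigma_m\geq3$. Put $q=(x,\,z^i_l:l\leq\sigma_i-2)$. For fixed $t$ and $q$, the possible values of $Dq/Dx$ form a copy of the graph of $p$, which contains no segment. The form $\beta=dz^m_0-z^m_1\,dx$ is defined on the space of $q$, and $q^*\beta=0$ by Corollary \ref{hilbert}. This is impossible because $q$ is a submersion. The argument of this paragraph also applies when $m=1$, in which case the graph is a point.

(3) Suppose that $n\geq m+2$. Let $\kappa'$ be obtained from $\kappa$ by deleting the variables of order one. Then $\kappa'$ has either at least two variables, or a single variable of order at least three. Choose a generic $T$ for $\kappa'$ and use it also for $\kappa$. A time-preserving general solution for $\kappa$ would project to one for $\kappa'$, which the proof of (2) excludes.

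Suppose that $n\leq m+1$. If $n=m$, the derivatives of the states can be used as controls, and the system is linear. Otherwise $\kappa=\langle m-1,1\rangle$. Where $\partial T/\partial z^i_0\neq0$ for some $i<m$, the system is flat by the proof of (1).

On the interior of the remaining set, $T$ is locally a function of $(x,z^m_0,z^m_1)$. On this three-dimensional space, $dT$ and the contact form $\beta=dz^m_0-z^m_1\,dx$ are independent, and so they span an integrable system $\{dT,dy\}$. Thus $\beta$ is a multiple of $dy-y'\,dT$ for some function $y'$. Since $\beta$ is a contact form, $(T,y,y')$ are local coordinates. Then $y,z^1_0,\ldots,z^{m-1}_0$ are flat outputs.
\end{proof}

The definition of dynamic feedback in \cite{Klotz} does not require regularity. When $\rho_1=0$ and $\sigma_m\geq3$, the proof of (2) excludes every time-preserving family that is a submersion onto time and the states. The conjecture therefore fails under that definition as well. For the signature $\langle0,m\rangle$, our conclusion concerns regular compensators only.

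\subsection{Examples}
The genericity condition can be verified for specific functions.

\begin{ex}
Assign distinct primes $n_\alpha$ to the multi-indices $\alpha$, and put
\[
p(\xi)=\sum_\alpha e^{-\sqrt{n_\alpha}}\,\frac{\xi^\alpha}{\alpha!}.
\]
For $m\geq2$, the equation $\dot\epsilon=p(t,\dot z^1,\ldots,\dot z^m)$ has no general solution, even with a free parameter.
\end{ex}

The function $p$ is entire, and its derivatives at $0$ are algebraically independent by the Lindemann--Weierstrass theorem. A nonzero polynomial in these derivatives, with rational coefficients, is therefore a nonzero analytic function. By Baire's theorem $p$ is transcendental on a dense set, and Corollary \ref{dense} applies.

The same reasoning gives a necessary condition for analytic equations. Let $p$ be analytic on a connected domain, with $(m,r)\neq(1,1)$. If the system of Theorem \ref{monge}(1) has a general solution, then $p$ satisfies a nontrivial algebraic partial differential equation with integer coefficients.

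The failure of the conjecture is not caused by explicit dependence on time.

\begin{ex}
Let $m\geq2$, and consider the autonomous system with $2m$ states and controls $v^0,\ldots,v^{m-1}$,
\[
\dot x=v^0,\qquad\dot z^i=u^iv^0,\qquad\dot u^i=v^i,\qquad\dot\varphi=1-p(x,z,\varphi,u)\,v^0,
\]
where $1\leq i\leq m-1$. On the set where $p_\varphi\neq0$ and $v^0\neq0$, it is a Goursat bundle of signature $\langle0,m\rangle$. For generic $p$, and for the entire function above, it is nowhere DFL on that set.
\end{ex}

Indeed, putting $\epsilon=t-\varphi$ gives Case II with $c=1$ and $q'=(x,z)$.

\subsection{Closing Remarks and Open Questions}
Our results concern generic functions. They do not classify the exceptional ones, which include Darboux's equations and the cascade linearizable systems of \cite{Klotz}. The proof also needs a phase that oscillates in a variable $\varphi$ governing the direction of motion. When the variations of the equation are polynomial of bounded degree in the velocities, as for Riemannian metrics, such a phase is not available. This suggests two questions.

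\begin{Q}
In dimension at least three, for which Riemannian metrics can a general curve and its arclength be written without integration?
\end{Q}

\begin{Q}
For which functions $p(t,u)$, with $m\geq2$, does $\dot\epsilon=p(t,\dot z)$ have a general solution with a free parameter?
\end{Q}

\end{document}
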